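# Monotone Anytime Exploration for Multi-armed Bandits using Any Sampling Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime algorithm for finding the top $m$ of $n$ arms must recommend arms whose sample sizes are unequal and adaptively chosen, and its recommendation can get worse as data arrive. We solve this recommendation problem for all sampling rules at once. Given any $t$ samples, our parameter-free procedure, Ladder, draws at most $t$ more. Its output is at least as good as every recommendation based on the original samples, including that of an oracle who knows the means up to a permutation. The comparison has no error term and holds for every instance, every $t$ and every monotone measure of quality. For Bernoulli arms, the number of extra samples is optimal up to a term that does not grow with $t$. Consequently, at a slowdown of 6, every anytime algorithm can be replaced by one that is at least as good and whose performance never decreases. The results cover exponential families with log-concave densities and, after randomized rounding, all rewards in $[0,1]$.

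## 1. Introduction

Consider $n$ arms with unknown means $\mu_1\ge\dots\ge\mu_n$, where each pull returns an independent reward. Fix $1\le m<n$, and write $[n]:=\{1,\dots,n\}$ and $J^\star:=[m]$. In the **anytime Explore-$m$** problem of Jun & Nowak (2016), an algorithm samples the arms and recommends a set $J(t)$ of $m$ arms after each time step $t$. We count one pull per step. Their motivating application is a caption contest in which the number of ratings is not known in advance.

A user with an unpredictable budget would like to know that waiting never hurts. Jun & Nowak found that it can. In their experiments, the doubling version of Successive Accepts and Rejects (SAR) (Bubeck et al., 2013) oscillates, because rarely pulled arms have noisy empirical means and displace good arms. They report having no simple remedy.

The obvious repairs give no guarantee. Freezing the recommendation between stages turns the performance curve into a step function, but does not show that the steps go up. Comparing the old and new recommendations on fresh samples selects the worse one with positive probability.

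We ask how to recommend arms from arbitrary adaptive data without losing anything. Call a real function $u$ on $m$-subsets of $[n]$ a **score** if it never decreases when an arm is replaced by an arm of smaller index. All four criteria used by Jun & Nowak are scores:

$$\mathbb 1\{J=J^\star\},\qquad \mathbb 1\{\min_{i\in J}\mu_i\ge\mu_m-\epsilon\},\qquad \min_{i\in J}\mu_i,\qquad \sum_{i\in J}\mu_i .$$

For random sets, write $J\succeq J'$ if $\mathbb E u(J)\ge\mathbb E u(J')$ for every score $u$. An anytime algorithm is **monotone** if $J(t+1)\succeq J(t)$ for all $t$ on every instance.

Throughout, the arms are presented under uniformly random labels, which any algorithm can arrange by shuffling. An **oracle rule** maps the observed data to $m$ labels. It may depend on the reward distributions and on the score, but not on the hidden labeling.

We prove three results.

1. For any sampling rule, Ladder matches all oracle rules for all scores. Its number of extra pulls is the sum of the $m$ largest sample sizes minus the sum of the $m$ smallest.
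2. Its anytime version, AT-Ladder, is monotone. At time $t$ it matches every oracle rule that sees the first $\lfloor t/6\rfloor$ pulls of the sampling rule. It also merges any list of algorithms into one that inherits all of their guarantees.
3. The cost of Ladder is essentially exact. The best possible slowdown is 2 when the horizon is known, and lies between 4 and 6 when it is not.

Table 1 shows one consequence. There, $\Delta_i:=\mu_i-\mu_{m+1}$ for $i\le m$ and $\Delta_i:=\mu_m-\mu_i$ for $i>m$. Also $H:=\sum_i\Delta_i^{-2}$ and $H_2:=\max_i i\Delta_{(i)}^{-2}$, where $\Delta_{(i)}$ is the $i$-th smallest gap.

| Algorithm | Pulls until $\mathbb P(J(t)\ne J^\star)\le\delta$ | Monotone |
|---|---|---|
| Doubling SAR | $O\big(H_2\ln(n)\ln\frac n\delta\big)$ | no guarantee |
| AT-LUCB | $O\big(H\max\{\ln\frac H\delta,\ \frac{\ln^2(1/\delta)}{\ln H}\}\big)$ | no guarantee |
| AT-Ladder applied to both | order of the smaller of the two | yes, for all scores |

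*Table 1. The first two bounds are from Jun & Nowak (2016). Further algorithms can be added to the list (Corollary 2).*

The closest earlier work is in ranking and selection. With equal sample sizes, the empirical top $m$ is the best permutation-invariant recommendation (Bahadur & Goodman, 1952; Eaton, 1967). This is the case of our theorem in which Ladder makes no extra pull. With unequal sample sizes, more data can make that rule worse (Lam & Chiu, 1976). Gupta & Miescke (1984) proved that retaining the empirically best arms is optimal in stagewise elimination with log-concave exponential families. In their procedures, all surviving arms have the same sample size. We borrow their use of log-concavity, together with a pairing argument of Hollander et al. (1977). The new difficulty is that the data come from an arbitrary sampling rule, so arms must be both accepted and rejected at different sample sizes.

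Monotonicity has also been studied for classifiers (Viering et al., 2019; Pestov, 2022). Bousquet et al. (2022) make any classification algorithm monotone at an additive loss that is polynomially small in the sample size. Such a loss would erase the exponential rates of pure exploration, and our conversion has none.

Later work on anytime exploration has improved the sampling rule, mostly for $m=1$ (Katz-Samuels & Jamieson, 2020; Zhao et al., 2023; Komiyama et al., 2025; Hwang & Park, 2026). Balagopalan et al. (2026) convert fixed-confidence algorithms into anytime ones with logarithmic overhead. These results give decreasing upper bounds on the error. To our knowledge, none shows that the error itself decreases or compares the recommendation with an oracle rule. Competing with an oracle's *sampling* must cost a factor of order $\ln n$ (Carpentier & Locatelli, 2016; Goldberger, 2026). We show that competing with its *recommendation* costs only a constant.

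## 2. AT-Ladder Algorithm

We assume that arm $i$ has density
$$h(x)\exp(\theta_ix-\psi(\theta_i)),\qquad \theta_1\ge\dots\ge\theta_n, \tag{1}$$
with respect to Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$, where $h$ is log-concave. We use log-concavity in the form
$$h(x)h(x')\ge h(y)h(y')\quad\text{if } x,x'\in[y,y'] \text{ and } x+x'=y+y'. \tag{2}$$
This includes Bernoulli, Poisson and exponential rewards, and Gaussian rewards with a common variance. Our procedures do not need to know $h$. Bernoulli means equal to 0 or 1 are covered by continuity. General rewards in $[0,1]$ are treated at the end of this section.

A *sampler* is any rule that chooses each pull from the past observations and a random seed. Let $\mathcal F_t$ be generated by its seed and by the labels and rewards of its first $t$ pulls. An oracle rule at time $t$ is then any $\mathcal F_t$-measurable set $\widehat J$ of $m$ labels. We write $u(\widehat J)$ for the score of the arms behind these labels.

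> **Key Quantities**
>
> $N_i$, the number of pulls of arm $i$ among the sampler's first $t$
>
> $n_k:=|\{i:N_i\ge k\}|$
>
> $a_k:=\min\{m,n_k\}$ and $b_k:=\min\{n-m,n_k\}$
>
> $\mathrm{Imb}(N):=\max_{|S|=m}\sum_{i\in S}N_i-\min_{|S|=m}\sum_{i\in S}N_i$, the *imbalance*

Ladder only ever compares arms with equal sample sizes. For $m=1$, it takes the best of the least pulled arms and samples it until it catches up with the next least pulled arms. The best of that group continues upward in the same way. Algorithm 1 gives the general procedure.

**Algorithm 1** Ladder

> **Input:** the number of pulls and the reward sum of each arm.
>
> All arms start undecided. For $k=0,1,\dots,\max_iN_i$:
>
> 1. Let the pool be the undecided arms with exactly $k$ pulls, counting Ladder's own pulls.
> 2. Sort the pool by decreasing reward sum, breaking ties uniformly at random.
> 3. Accept its first $a_k-a_{k+1}$ arms and reject its last $b_k-b_{k+1}$ arms.
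> 4. Pull each remaining arm of the pool once.
>
> **Output:** the accepted arms.

Round $k$ starts with $a_k+b_k$ undecided arms. All have at least $k$ pulls, and $n_{k+1}$ of them have more. The round therefore makes $a_{k+1}+b_{k+1}-n_{k+1}\ge0$ pulls, so step 3 is well defined. In total, $a_0=m$ arms are accepted. The sums $\sum_{k\ge1}a_k$ and $\sum_{k\ge1}b_k$ are the totals of the $m$ largest and the $n-m$ largest counts. Hence Ladder makes exactly
$$\sum_{k\ge1}(a_k+b_k-n_k)=\mathrm{Imb}(N)\le t \tag{3}$$
pulls. Let $R_t$ be its output on the sampler's first $t$ observations. Ladder's own pulls are never shown to the sampler.

**Algorithm 2** AT-Ladder

> **Input:** a sampler.
>
> Start by recommending $R_0$, a uniformly random set. For stage $s=0,1,2,\dots$:
>
> 1. Advance the sampler until it has made $2^s$ pulls in total.
> 2. Run Ladder on its observations, adding dummy pulls so that this takes exactly $2^s$ steps.
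> 3. Change the recommendation to $R_{2^s}$.

**Main results** Theorem 1 says that Ladder matches every oracle rule, even conditionally on the data, and that no further sample can harm it.

**Theorem 1.** *Under (1), for every sampler, every $t\ge0$ and every score $u$, the following hold almost surely.*

*(i) For every oracle rule $\widehat J$ at time $t$,*
$$\mathbb E[u(R_t)\mid\mathcal F_t]\ \ge\ \mathbb E[u(\widehat J)\mid\mathcal F_t]. \tag{4}$$

*(ii)* $\ \mathbb E[u(R_{t+1})\mid\mathcal F_t]\ \ge\ \mathbb E[u(R_t)\mid\mathcal F_t]$.

*Proof sketch.* The full proof is in Section 4. For each $k$, rank all arms by the sum of their first $k$ rewards, observed or not. Given the sorted sums, the matchings between consecutive rankings are independent, and each tends to preserve order. A pull reveals one edge of one matching, so adaptive sampling leaves this structure intact.

Now allow at most $a_k$ accepted and $b_k$ rejected arms to reach $k$ pulls. We show that Ladder is the optimal way to continue under these quotas. The quotas are chosen after seeing the data, and are just large enough to permit every possible recommendation. This gives (i). The quotas at time $t+1$ also permit a simulation of Ladder at time $t$, which gives (ii). □

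Part (i) extends to any finite stopping time by splitting over its values. Averaging over instances shows that Ladder also matches the Bayes recommendation under every exchangeable prior on $\theta$.

**Corollary 1.** *For every sampler, AT-Ladder is monotone. Moreover, for every $t'\le t/6$, every oracle rule $\widehat J$ at time $t'$ and every score $u$,*
$$\mathbb E[u(J(t))\mid\mathcal F_{t'}]\ge\mathbb E[u(\widehat J)\mid\mathcal F_{t'}].$$

*Proof.* Stage $s$ ends at the deterministic time $2^s+(2^{s+1}-1)=3\cdot2^s-1$. Thus $J(t)=R_{g(t)}$ for a deterministic nondecreasing function $g$ with $g(t)\ge\lfloor t/6\rfloor$. Monotonicity follows from Theorem 1(ii). Since $\widehat J$ is also an oracle rule at time $g(t)$, the inequality follows from Theorem 1(i). □

The next corollary shows that there is no need to choose between algorithms, even when the data cannot tell which of their answers is better.

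**Corollary 2.** *Let $A_1,A_2,\dots$ be anytime algorithms with recommendations $J_1(t),J_2(t),\dots$, and let $w_l>0$ satisfy $\sum_lw_l\le1$. There is one monotone anytime algorithm such that, on every instance,*
$$J(t)\succeq J_l(t')\qquad\text{for all } l \text{ and all } t'\le w_lt/6 .$$
*Likewise, given fixed-budget algorithms with budgets $B_1,\dots,B_L$, there is one algorithm with budget $2\sum_lB_l$ whose output dominates each of theirs in the order $\succeq$.*

*Proof.* Give the $j$-th pull of $A_l$ the deadline $j/w_l$. Let the sampler execute pulls in order of deadline, showing each algorithm only its own rewards. At most $\sum_l\lfloor w_lx\rfloor\le\lfloor x\rfloor$ pulls have deadline at most $x$. Hence $J_l(t')$ is an oracle rule at time $\lfloor t/6\rfloor$, and Corollary 1 applies. For fixed budgets, run the algorithms in turn and apply Ladder once. □

For arbitrary rewards in $[0,1]$, replace each reward $X$ by a Bernoulli$(X)$ draw before anything else sees it. This produces Bernoulli arms with the same means. AT-Ladder is then monotone for all such distributions, and it inherits every guarantee on a score that depends only on the means. The last row of Table 1 follows with $w_1=w_2=1/2$.

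Some restriction of this kind is necessary. Suppose one arm always returns $1/2$ and the other is Bernoulli with mean $0.4$ or $0.6$. An oracle that sees one raw reward never errs. No single procedure with a finite budget has zero error on both instances.

The slowdown is smaller when the sampler is nearly balanced. If it guarantees $\mathrm{Imb}(N)\le\beta t$ for all large $t$, let the stages grow by the factor $r=1+\sqrt\beta$ and reserve only $\beta t$ steps for Ladder. The asymptotic slowdown is then $r(1+\beta r/(r-1))=1+O(\sqrt\beta)$.

## 3. Lower Bounds

In this section rewards are Bernoulli. Procedures may be randomized and may know the sampler, but they do not depend on the means or the score.

An *anytime wrapper* either advances the sampler or makes a pull of its own at each step. It has *slowdown* $c$ if, for every $t$, after $\lceil ct\rceil$ steps it has advanced the sampler at least $t$ times and its recommendation satisfies (4) in place of $R_t$. AT-Ladder has slowdown 6.

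**Theorem 2.**

*(i) For all counts $N_1>\dots>N_n\ge0$, there is a history with these counts on which any procedure satisfying (4) for all means and scores needs a budget of at least $\mathrm{Imb}(N)-m(n-m)$ extra pulls.*

*(ii) Let $n=2$ and $m=1$, and let the sampler pull label 1 exactly $t\ge1$ times. Suppose a procedure's unconditional misidentification probability is at most that of every oracle rule on every instance. Then it needs a budget of at least $t-2\sqrt t-1$ extra pulls.*

*(iii) For $m=1$ and $n\ge3$, there is a sampler for which every anytime wrapper has slowdown at least $4^{1-1/(n-2)}$.*

Part (i) identifies the imbalance as the price of (4). Part (ii) shows that the factor 2 is sharp even for a much weaker requirement. Part (iii) shows that an unknown horizon is strictly more expensive once $n\ge5$.

Fix a history of the sampler. The *null run* of a procedure is its run when the sampler's rewards follow this history and every other pull returns 0. It depends only on the procedure's seed.

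**Lemma 1.** *Suppose that in the history label $i$ has $o_i$ ones and $z_i$ zeros, with $o_1\ge\dots\ge o_n$ and $o_m>o_{m+1}$. Let $j\in[n-m]$, with $o_{m+j}>o_{m+j+1}$ if $m+j<n$. Suppose a procedure makes at most $B<\infty$ other pulls and satisfies (4) on this history for all means and scores. Then its null run almost surely makes at least $\min_{i\le j}z_i-z_{m+j}$ other pulls of label $m+j$.*

*Proof.* First take $m$ means equal to $x$ and the rest equal to $x^2$, and let $x\to0$. Since $o_m>o_{m+1}$, the posterior probability that labels $1,\dots,m$ hold the top arms tends to 1. The probability that the run is null also tends to 1. By (4) for $u=\mathbb 1\{J=J^\star\}$, the null run outputs labels $1,\dots,m$ almost surely.

Next take one mean equal to $1-x>1/2$, take $m+j-1$ means equal to $1/2$, and let the rest equal $y$. Use the score $\mathbb 1\{1\in J\}$. As $y\to0$, the posterior puts the arms of mean $y$ on the labels above $m+j$. In the limit, label $i\le m+j$ holds the best arm with probability proportional to
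$$v_i:=2^{o_i+z_i}(1-x)^{o_i}x^{z_i}.$$
The oracle rule $\{j+1,\dots,j+m\}$ misses the best arm with weight $\sum_{i\le j}v_i$. The procedure misses it whenever it has label $m+j$ and the run is null. Let $M$ be the number of other pulls of that label in the null run. Then (4) gives
$$v_{m+j}\,2^{-B}\,\mathbb E[x^{M}]\le\sum_{i\le j}v_i .$$
Comparing powers of $x$ as $x\to0$ yields $z_{m+j}+M\ge\min_{i\le j}z_i$ almost surely. □

*Proof of Theorem 2.* **(i)** Let $o_i=n-i$ and $z_i=N_i-o_i$, so that $z_1\ge\dots\ge z_n\ge0$. Summing Lemma 1 over $j$, the null run makes at least
$$\sum_{j=1}^{n-m}(z_j-z_{m+j})=\sum_{i\le m}z_i-\sum_{i>n-m}z_i=\mathrm{Imb}(N)-m(n-m)$$
extra pulls.

**(ii)** Let $B$ be the budget. For means $(x,0)$, the rule that picks label 1 exactly when it has returned a one is correct with probability $\frac12+\frac{tx}2-O(x^2)$. Therefore the procedure has some possible transcript in which label 1 returns at most one 1 and is recommended. Otherwise its success probability would be at most $\frac12+O(x^2)$.

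Now let $k=\lceil\sqrt t\rceil$ and take means $(1-x,x^k)$ with $x\to0$. When label 1 holds the worse arm, that transcript is an error and has probability $\Omega(x^{k+B})$. The rule that picks label 1 exactly when it has returned at least $k$ ones errs with probability $O(x^{k^2}+x^{t-k+1})=O(x^{t-k+1})$. Hence $B\ge t-2k+1\ge t-2\sqrt t-1$.

**(iii)** Use labels $0,\dots,n-1$. The sampler keeps pulling label 0, with one exception. Right after the $(l+1)$-th one from label 0, for $1\le l\le n-1$, it pulls label $l$ exactly $l$ times.

Say that a history has *type* $l$ if it ends with these $l$ pulls and all pulls of labels $1,\dots,l$ returned ones. In such a history of length $t$, label 0 has strictly the most ones and at least $t-n^2$ zeros. Label $l$ has strictly the second most ones and no zeros. By Lemma 1 with $m=j=1$, the null run of length $\lceil ct\rceil$ contains at least $t-n^2$ of the wrapper's own pulls of label $l$. There are countably many histories, so we can fix one seed for which this holds for all of them.

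Start with a type 1 history of length $t_1$. Given a history of type $l\le n-2$ and length $t_l$, let $t_l'\ge t_l$ be the number of sampler steps in its null run. Extend the history by zeros to length $t'_l$, and then by $l+2$ ones. The result has type $l+1$ and length $t_{l+1}=t_l'+l+2$, and its null run extends the previous one. Counting the steps of the $l$-th null run gives
$$t_l'+\sum_{i\le l}(t_i-n^2)\le ct_l+1 .$$
Put $\Sigma_l:=t_1+\dots+t_l$ and fix $c'>c$. If $t_1$ is large enough, then $\Sigma_{l+1}\le ct_l+n^3\le c't_l$.

We finish with the usual lower-bound argument for doubling strategies. The ratios $q_l:=\Sigma_{l+1}/\Sigma_l>1$ satisfy $q_1\le c'$ and
$$q_l\le c'(1-1/q_{l-1})\le(c'/4)\,q_{l-1}.$$
Hence $1<4(c'/4)^{n-2}$. Let $c'\downarrow c$. □

We do not know the exact anytime constant. We also do not claim that the imbalance is necessary for families other than the Bernoulli family.

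## 4. Proof of Theorem 1

Fix the instance, the score $u$ and the time $t$, and set $K:=t+1$. Draw $K$ rewards for each arm in advance, and let $X_i^k$ be the sum of the first $k$ rewards of arm $i$. We let the sampler, and Ladder at times $t$ and $t+1$, all read this table. This does not change the joint law of the labeling, the history up to time $t$ and $R_t$. The same is true at time $t+1$, and the theorem involves only these two laws.

For $0\le k\le K$, rank the arms by decreasing $X_i^k$. Break ties with independent uniform variables $\xi_i^k$, which Ladder also uses for its ties in round $k$. Let $\rho_k(i)$ be the rank of arm $i$, and let $x_1^k\ge\dots\ge x_n^k$ be the sorted sums. Define
$$\sigma_k:=\rho_{k+1}\circ\rho_k^{-1}\quad(k<K),\qquad\sigma_K:=\rho_K^{-1}.$$
Let $\mathcal G$ be generated by the sorted list of pairs $(X_i^k,\xi_i^k)$ for each $k$, the sampler's seed, and the map from labels to ranks at $k=0$. The last two are independent of the table and of $\xi$, because the labeling is uniform.

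The first lemma describes what remains random once $\mathcal G$ is known.

**Lemma 2.** *Given $\mathcal G$, the permutations $\sigma_0,\dots,\sigma_K$ are independent, and $\mathbb P(\sigma_k=\sigma\mid\mathcal G)\propto\prod_rW_k(r,\sigma(r))$ for nonnegative weights satisfying*
$$W_k(r,s)\,W_k(r',s')\ge W_k(r,s')\,W_k(r',s)\qquad\text{for } r<r',\ s<s'. \tag{5}$$

*Proof.* The pairs $(X_i^k,\xi_i^k)$ have joint density proportional to
$$\prod_i e^{\theta_iX_i^K}\prod_{k<K}h(X_i^{k+1}-X_i^k)=\prod_{k=0}^K\prod_rW_k(r,\sigma_k(r)),$$
where $W_k(r,s):=h(x_s^{k+1}-x_r^k)$ for $k<K$ and $W_K(r,i):=e^{\theta_ix_r^K}$. The reference measure is invariant under permuting the arms separately for each $k$. Given the sorted lists, the probability of $(\rho_0,\dots,\rho_K)$ is therefore proportional to this density. The map $(\rho_k)_k\mapsto(\sigma_k)_k$ is a bijection, so the product form follows.

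For $k<K$, the two arguments of $h$ on the left of (5) lie between those on the right and have the same sum, so (2) applies. For $k=K$, (5) reduces to $(\theta_s-\theta_{s'})(x_r^K-x_{r'}^K)\ge0$. □

From now on we condition on $\mathcal G$.

A *word* on a set $F\subseteq[n]$ is a map $c:F\to\{-,0,+\}$, where $-<0<+$. Write $c\to c'$ if $c'$ is obtained by exchanging the letters at two places $r<r'$ with $c(r)<c(r')$. A function $f$ on the words with given letter counts is *increasing* if $c\to c'$ implies $f(c)\le f(c')$. The next lemma gives two operations that preserve this property.

**Lemma 3.** *Let $f$ be increasing.*

*(i) (Transport) Let $\sigma:F\to G$ be a random bijection with law proportional to $\prod_rW(r,\sigma(r))$, where $W$ satisfies (5). Then $c\mapsto\mathbb Ef(c\circ\sigma^{-1})$ is increasing.*

*(ii) (Trimming) Let $T$ change the first 0 of a word to $+$. Then $f\circ T$ is increasing. The same holds if $T$ changes the last 0 to $-$.*

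*Proof.* Let $c\to c'$ through the transposition $\tau$ of $r<r'$.

(i) Pair each $\sigma$ having $\sigma(r)<\sigma(r')$ with $\sigma\circ\tau$. By (5), $\mathbb P(\sigma)\ge\mathbb P(\sigma\circ\tau)$. The words $d:=c\circ\sigma^{-1}$ and $d':=c'\circ\sigma^{-1}$ satisfy $d\to d'$, and replacing $\sigma$ by $\sigma\circ\tau$ interchanges them. The pair thus contributes
$$\big(\mathbb P(\sigma)-\mathbb P(\sigma\circ\tau)\big)\big(f(d')-f(d)\big)\ge0$$
to the difference of the two expectations.

(ii) We show that $Tc'$ is reached from $Tc$ by zero or more steps $\to$. Let $y$ be the first place outside $\{r,r'\}$ that holds a 0, with $y=\infty$ if there is none. If $y<r$, or if the exchanged letters are $-$ and $+$, then $T$ changes place $y$ in both words and $Tc\to Tc'$. The table lists the remaining cases. It shows the letters at $(r,r')$ when $y>r'$, and at $(r,y,r')$ when $r<y<r'$.

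| Case | $c$ | $c'$ | $Tc$ | $Tc'$ |
|---|---|---|---|---|
| $y>r'$ | $(0,+)$ | $(+,0)$ | $(+,+)$ | $(+,+)$ |
| $y>r'$ | $(-,0)$ | $(0,-)$ | $(-,+)$ | $(+,-)$ |
| $r<y<r'$ | $(0,0,+)$ | $(+,0,0)$ | $(+,0,+)$ | $(+,+,0)$ |
| $r<y<r'$ | $(-,0,0)$ | $(0,0,-)$ | $(-,+,0)$ | $(+,0,-)$ |

The first three rows need at most one step. The last needs two, through $(+,-,0)$. The claim for the last 0 follows by reversing the order of the places and interchanging $+$ and $-$, which preserves $\to$. □

**A game with quotas.** The *nodes* of layer $k$ are the pairs $(k,r)$ with $r\in[n]$, for $0\le k\le K$. Arm $i$ passes through the nodes $(k,\rho_k(i))$. The nodes of layer 0 are *reached* from the start. A reached node without a mark is *open*.

A move marks one open node with $+$ (accept), $-$ (reject) or 0 (pull). Marking $(k,r)$ with 0 reveals $\sigma_k(r)$ and makes $(k+1,\sigma_k(r))$ reached. Moves may be made in any order. A *state* consists of the marks and the revealed values, and we consider only states whose revealed values have positive probability.

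Fix integers $m=a_0\ge\dots\ge a_{K+1}=0$ and $n-m=b_0\ge\dots\ge b_{K+1}=0$. The number of marks in layer $k$ may not exceed the quotas
$$a_k-a_{k+1}\ \text{ for } +,\qquad a_{k+1}+b_{k+1}\ \text{ for } 0,\qquad b_k-b_{k+1}\ \text{ for } -. \tag{6}$$
These add up to $a_k+b_k$. That number is $n$ for $k=0$, and otherwise it is the quota for 0 in layer $k-1$. Hence an open node can always be marked. By induction on $k$, if the layers before $k$ have no open node, then their quotas are exhausted and the number of open nodes in layer $k$ equals its unused quota.

The game ends when no node is open. Exactly $m$ arms have then been accepted, and the payoff is their score.

The *sweep* is the strategy that processes the layers in increasing order. In each layer it gives the unused $+$ marks to the open nodes of smallest rank, the unused $-$ marks to those of largest rank, and 0 to the rest. Let $V(p)$ be its expected payoff from state $p$, conditional on the values revealed in $p$.

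**Lemma 4.** *From any state $p$ that respects the quotas, no strategy has expected payoff larger than $V(p)$.*

*Proof.* **Step 1: sorting is the best way to mark one layer.** Suppose that $p$ has no open node before layer $k$. Mark all open nodes of layer $k$ in any fixed way allowed by (6), and then sweep. We claim that the expected payoff is at most $V(p)$.

For $l\ge k$, let $F_l$ be the set of ranks in layer $l$ that are not marked 0 in $p$, and let $G_{l+1}:=\sigma_l(F_l)$. Both sets are determined by $p$. For $l<K$, the set $G_{l+1}$ consists of the ranks in layer $l+1$ that are not reached in $p$, so $G_{l+1}\subseteq F_{l+1}$. Condition on the values revealed in $p$ and on all of $\sigma_0,\dots,\sigma_{k-1}$. By Lemma 2, the restrictions $\sigma_l:F_l\to G_{l+1}$ for $l\ge k$ are independent, and their laws have the form required in Lemma 3(i).

Define a word $c_l$ on $F_l$ by letting $c_l(r)$ be the last mark that the arm through $(l,r)$ receives in layers $0,\dots,l$. Under our conditioning, $c_k$ is deterministic, and our choice affects only its letters at the open nodes. The word $c_{l+1}$ is obtained from $c_l$ in three operations:

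1. Form $c_l\circ\sigma_l^{-1}$ on $G_{l+1}$.
2. Extend it to $F_{l+1}$, writing $\pm$ at the nodes so marked in $p$ and 0 at the nodes open in $p$. The zeros are now exactly the nodes that the sweep finds open.
3. Change the first zeros to $+$ and the last zeros to $-$, in the numbers left unused by $p$ in layer $l+1$.

The letters inserted in operation 2 and the numbers used in operation 3 depend only on $p$.

The payoff is the score of the set of $+$ places of $c_K\circ\sigma_K^{-1}$. By the definition of a score, it is an increasing function of that word. Lemma 3(i) shows that its expectation is increasing in $c_K$. Inserting fixed letters preserves $\to$. Backward induction with both parts of Lemma 3 therefore shows that the expected payoff is increasing in $c_k$.

Any marking of the open nodes of layer $k$ can be sorted into the sweep's marking by steps $\to$. Averaging over $\sigma_0,\dots,\sigma_{k-1}$ proves the claim.

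**Step 2: one move out of order does not help.** Now let $p$ be arbitrary. Consider a legal move at a node $(k,r)$, and let $p'$ be the resulting state. We claim that $\mathbb E[V(p')\mid p]\le V(p)$.

The left side is the expected payoff of making the move and then sweeping. The move changes nothing in the layers before $k$. The value that it may reveal concerns layer $k+1$, so the sweep does not use it when marking layer $k$. The following strategy therefore produces the same final marks for every value of the permutations:

1. Sweep the layers before $k$, reaching a state $\bar p$.
2. Give $(k,r)$ its prescribed mark, and mark the other open nodes of layer $k$ in sorted order.
3. Sweep the remaining layers.

Its marking of layer $k$ is determined by $\bar p$. By Step 1, its expected payoff is at most $\mathbb E[V(\bar p)\mid p]=V(p)$.

**Step 3: conclusion.** It suffices to consider deterministic strategies. For such a strategy, a given sequence of moves occurs exactly when the permutations take the values revealed along it. Step 2 therefore shows that $V$ of the current state is a supermartingale. The game ends within $n(K+1)$ moves, and at that point $V$ is the conditional expected payoff. □

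The last lemma says which recommendations the quotas permit. A state whose marks are all 0 has one open node for each arm. Call the layer of that node the *depth* of the arm.

**Lemma 5.** *Consider a state whose marks are all 0, and a set $S$ of $m$ arms specified by their open nodes. Suppose that, for every $k$, at most $a_k$ arms in $S$ and at most $b_k$ arms outside $S$ have depth at least $k$. Then the state respects (6), and the game can be finished with exactly $S$ accepted.*

*Proof.* The $j$-th deepest arm of $S$ has depth at most $\max\{k:a_k\ge j\}$. Pull it until it reaches that layer, and accept it. Treat the arms outside $S$ in the same way using $b_k$, and reject them. Exactly $a_k$ arms in $S$ and $b_k$ arms outside $S$ reach layer $k$. The final numbers of marks therefore equal the quotas (6). Marks are never removed, so no quota was exceeded earlier. □

*Proof of Theorem 1.* Given $\mathcal G$, the sampler is a deterministic strategy that uses only the mark 0. Indeed, it knows the node of each label in layer 0, and pulling the arm at node $(k,r)$ returns the reward $x^{k+1}_{\sigma_k(r)}-x^k_r$. Let $p_t$ be the state after its first $t$ pulls. Then $\mathcal G$ and $p_t$ determine its history and all earlier states. As in Step 3 above, conditioning on $p_t$ is the same as conditioning on the values it reveals.

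**(i)** Condition on $p_t$, and only now choose the quotas, taking $a_k=\min\{m,n_k\}$ and $b_k=\min\{n-m,n_k\}$. With these quotas, Ladder is the sweep from $p_t$. Exactly $n_k$ arms have depth at least $k$, so every set of $m$ arms satisfies the hypothesis of Lemma 5. In particular, some strategy accepts exactly $\widehat J$. By Lemma 4,
$$\mathbb E[u(\widehat J)\mid\mathcal G,p_t]\le V(p_t)=\mathbb E[u(R_t)\mid\mathcal G,p_t].$$
Taking conditional expectations given $\mathcal F_t$ proves (4).

**(ii)** Condition on $p_{t+1}$, and let $a_k'$ and $b_k'$ define the quotas for the counts at time $t+1$. Suppose that the sampler's last pull took an arm from depth $l-1$ to depth $l$. Then $a_k'=a_k$ and $b_k'=b_k$ for $k\ne l$, while
$$a_l'=\min\{m,a_l+1\},\qquad b_l'=\min\{n-m,b_l+1\}.$$

From $p_{t+1}$, simulate the run of Ladder that starts at $p_t$. Mark a node with 0 whenever that run pulls it, unless it is already marked. Record the run's acceptances and rejections without marking them. This computes $R_t$.

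In the simulated run, exactly $a_k$ arms in $R_t$ and $b_k$ arms outside it reach layer $k$. The sampler's last pull adds at most one arm to these counts, and only for $k=l$. So the resulting state and the set $R_t$ satisfy the hypothesis of Lemma 5 for $a'$ and $b'$. The simulation is therefore legal, and it can be finished with exactly $R_t$ accepted.

Ladder at time $t+1$ is the sweep from $p_{t+1}$, so Lemma 4 gives
$$\mathbb E[u(R_t)\mid\mathcal G,p_{t+1}]\le\mathbb E[u(R_{t+1})\mid\mathcal G,p_{t+1}].$$
Taking conditional expectations given $\mathcal F_t$ completes the proof. □
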